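\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\takeaway}[1]{\begin{quote}\underline{Takeaway}: #1\end{quote}}

\title{Feature Learning at Zero Effective Depth\\ in Bayesian Networks with a Shaped Cubic Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian inference with fully connected networks whose activation is $\phi(t)=t+\psi t^3/(3L)$, with $0\neq\psi<1/2$, when the depth $L$, the width $N$ and the sample size $P$ diverge together at polynomial rates. Hanin and Zlokapa identified $LP/N$ as the effective depth of this model and predicted a kernel method when it tends to zero. We prove that this criterion can understate the required width by almost a factor of $P^2$. Our first two results concern uniform inputs on a sphere of fixed dimension, a bounded odd target, and a Gaussian likelihood of fixed variance. They hold away from an explicit set of boundary exponents.
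\begin{itemize}
\item We find the limit of the posterior whenever $LP/N$ is polynomially small. It is either the target or its projection onto polynomials of a degree given by an explicit formula in $1/L$, $LP/N$ and $P^3/(L^2N)$.
\item The limit agrees with that of the exact infinite-width kernel at depth $L$ if $N$ is polynomially larger than $LP+P^3/\sqrt L$. The term $P^3/\sqrt L$ cannot be lowered by any power of $L$.
\item The same obstruction occurs with fewer samples than input dimensions. For an explicit dataset whose Gram matrix is bounded below, and at widths just under $P^3/\sqrt L$, the zero-temperature evidence of the network exceeds that of its kernel by a factor exponential in $P$.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}
A sufficiently wide Bayesian neural network makes the same predictions as a Gaussian process \cite{Nea96,Lee18}. Its features then do not respond to the training data. To locate the onset of feature learning in large models, one must know how the width needed for this equivalence grows with the depth and with the amount of data.

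Hanin and Zlokapa \cite{HZ24} studied this question for the networks
\begin{equation}\label{eq:net}
h_0(x)=x,\qquad h_{\ell+1}(x)=\frac1{\sqrt N}\,\phi\big(W^{(\ell+1)}h_\ell(x)\big)\in\R^N,\qquad f(x)=w\cdot h_L(x),
\end{equation}
with iid standard Gaussian weights and the shaped activation
\begin{equation}\label{eq:phi}
\phi(t)=t+\frac{\psi}{3L}t^3 .
\end{equation}
Their perturbative calculation, carried out at a physics level of rigor, assumes that the number $P$ of samples is less than the input dimension $N_0$. For data whose inverse Gram matrix has trace much smaller than $P^2$, they conclude that zero-temperature inference is a kernel method exactly when the \emph{effective depth} $LP/N$ tends to zero. They leave the case $P>N_0$ open.

This article shows how far that picture extends when $L,N,P$ grow together. For data on a sphere of fixed dimension we prove matching upper and lower bounds, at the level of exponents, on the number of samples needed to learn each polynomial degree. We then use the same construction to give a counterexample with $P<N_0$. All proofs concern the finite network \eqref{eq:net}.

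\subsection{Informal Overview of Results}
A likelihood built from $P$ samples can select events of prior probability about $e^{-P}$. We therefore ask which functions the prior can produce with probability $e^{-s}$, for a given \emph{budget} $s$. The answer involves three small parameters:
\begin{equation}\label{eq:GJ}
\frac1L,\qquad G=\frac{Ls}{N},\qquad J=\frac{s^3}{L^2N}.
\end{equation}
At $s=P$, the parameter $G$ is the effective depth. To see what the parameters measure, write $\xi=\theta\cdot x$ for a linear feature.
\begin{itemize}
\item The cubic terms of all the layers together create the feature $\xi^3$ with variance $1/L$. A single neuron whose weights have size $\sqrt s$ along $\xi$ creates it with variance $J$. Either operation can be repeated, and each repetition raises the degree by two.
\item A slight stretch of all layers along $\xi$ changes $|h_\ell(x)|^2$ by $\sqrt G\,\xi^2$. This squared norm sets the rate at which $h_\ell(x)$ grows or shrinks, so cubic features created at different depths now differ slightly. Subtracting them raises the degree by two and multiplies the variance by $G$.
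\item The single neuron also changes $|h_\ell(x)|^2$, by $J\xi^6$. The same subtraction then raises the degree by \emph{six} and multiplies the variance by only $J^2$.
\end{itemize}
Accordingly, set $A=\max\{1/L,J\}$ and $B=\max\{A,G\}$, and define
\begin{equation}\label{eq:lambda}
\omega_j=\max_{\substack{a,b\in\mathbb Z_{\ge0}\\ a+3b=j}}B^aJ^{2b},\qquad \lambda_0=1,\qquad \lambda_k=A\,\omega_{k-1}\quad(k\ge1).
\end{equation}
We prove that these operations can be combined, and that on the sphere nothing else the network does is more efficient. This has three consequences.

\begin{itemize}
\item \textbf{An exact staircase.} For data on a sphere of fixed dimension, the numbers $\lambda_k$ at $s=P$ replace the eigenvalues of a kernel (Theorem \ref{thm:main}).
\takeaway{While $G$ and $J$ are polynomially small, degree $2k+1$ is learned if $P\lambda_k\gg1$ and ignored if $P\lambda_k\ll1$. If $LP\ll N\le P^3/L^2$, every bounded odd target is learned, although the effective depth vanishes.}

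\item \textbf{The width needed for the kernel regime.} The infinite-width kernel at depth $L$ learns degree $2k+1$ from $L^k$ samples. Comparing this with \eqref{eq:lambda} gives Corollary \ref{cor:kernel}.
\takeaway{On these data, the network and its kernel have the same limit when $N\gg LP+P^3/\sqrt L$. At slightly smaller widths there are scalings and targets for which the network learns the target and the kernel predicts zero.}

\item \textbf{A counterexample with $P<N_0$.} The construction allows the input dimension to grow (Theorem \ref{thm:zero}).
\takeaway{Even when $P<N_0$ and the Gram matrix is bounded below, $LP/N\to0$ does not imply that the zero-temperature evidence matches that of the infinite-width kernel.}
\end{itemize}

\section{Statement of Results and Relation to Prior Work}
We fix the setting in \S\ref{sec:def} and state the results in \S\ref{sec:res}. Earlier work is discussed in \S\ref{sec:lit} and the scope of the results in \S\ref{sec:lim}.

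\subsection{Definitions}\label{sec:def}
\subsubsection{Model}
We use \eqref{eq:net}--\eqref{eq:phi} with a fixed $\psi<1/2$, $\psi\ne0$. Inputs are unit vectors, so our $x$ is the vector $x/\sqrt{N_0}$ of \cite{HZ24}. Throughout,
\[
L\to\infty,\qquad N=L^{\gamma+o(1)},\qquad P=L^{\rho+o(1)},\qquad \gamma>1,\ \rho>0 .
\]
We write $a\ll b$ if $a/b\le L^{-c}$ for some $c>0$ and all large $L$. Constants $c,C$ do not depend on $L$. Budgets have the form $s=L^\sigma$ with a fixed $\sigma>0$.

There are two natural kernels to compare with. The first is the exact infinite-width kernel at depth $L$,
\[
K^{(0)}(x,x')=x\cdot x',\qquad K^{(\ell+1)}(x,x')=\E_{z\sim\mathrm{GP}(0,K^{(\ell)})}\big[\phi(z(x))\phi(z(x'))\big].
\]
The second is the large-$L$ limit of $K^{(L)}$, which is the kernel used in \cite{HZ24}. On unit vectors it equals $K_\psi(x,x')=x\cdot x'/(1-2\psi)$.

\subsubsection{Data}
In the \emph{sphere model}, $N_0=d\ge2$ is fixed and $x_1,\dots,x_P$ are iid uniform on $S^{d-1}$. The labels are $y_\mu=y(x_\mu)$, where $y$ is a fixed bounded measurable odd function. We take $y$ odd because every network \eqref{eq:net} is odd. Let $\cP_k$ be the space of odd polynomials of degree at most $2k+1$, restricted to the sphere. Let $\|\cdot\|$ be the $L^2$ norm of the uniform probability measure, and $\Pi_k$ the orthogonal projection onto $\cP_k$.

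\subsubsection{Prior, Likelihood, Posterior}
The loss, the evidence and the posterior are
\[
\mathcal L=\frac1{2P}\sum_{\mu=1}^P(f(x_\mu)-y_\mu)^2,\qquad Z_\beta=\E_{\rm prior}\big[e^{-\beta\mathcal L}\big],\qquad d\mathbb P_{\rm post}=\frac{e^{-\beta\mathcal L}}{Z_\beta}\,d\mathbb P_{\rm prior}.
\]
In the sphere model we take $\beta=\beta_0P$ with $\beta_0>0$ fixed. This is a Gaussian likelihood with variance $1/\beta_0$. The zero-temperature evidence is
\[
Z_\infty=\liminf_{\beta\to\infty}\Big(\frac{\beta}{2\pi P}\Big)^{P/2}Z_\beta .
\]
A superscript $K$ means that the prior on $f$ is the centered Gaussian process with kernel $K$.

The posterior \emph{concentrates uniformly} at $g$ if, for each $\eta>0$, the posterior mass of $\{\|f-g\|_\infty>\eta\}$ tends to zero in probability over the data. It \emph{concentrates in measure} at $g$ if the same holds for the event that $|f-g|>\eta$ on a set of measure greater than $\eta$.

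\subsection{Results}\label{sec:res}
\subsubsection{The Posterior on the Sphere}
\begin{theorem}\label{thm:main}
Consider the sphere model, and evaluate \eqref{eq:GJ} and \eqref{eq:lambda} at $s=P$.
\begin{enumerate}
\item[(a)] Suppose that $G,J\ll1$ and that $P\lambda_k\gg1\gg P\lambda_{k+1}$ for some $k\ge0$. Then the posterior concentrates uniformly at $\Pi_ky$, and
\[
\frac1P\log Z_\beta\to-\frac{\beta_0}2\|y-\Pi_ky\|^2\quad\text{in probability.}
\]
\item[(b)] Suppose that $N\gg L^2$ and that at least one of $G\ll1$, $J\ll1$ fails. Then the posterior concentrates in measure at $y$, and $P^{-1}\log Z_\beta\to0$ in probability.
\item[(c)] For the Gaussian process with kernel $K^{(L)}$, the conclusions of (a) hold if $L^k\ll P\ll L^{k+1}$. For the kernel $K_\psi$ they always hold with $k=0$.
\end{enumerate}
\end{theorem}

Call $(\gamma,\rho)$ a \emph{boundary exponent} if $G,J\ll1$ and $P\lambda_k=L^{o(1)}$ for some $k$. For each $\gamma$ and $k$ this happens for at most one $\rho$. If $G\ll1$ holds and $J\ll1$ fails, then $P\gg L^{3/2}$, so $N\gg L^2$. Parts (a) and (b) therefore cover all other exponents with $LP\ll N$, and all other exponents with $N\gg L^2$.

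For example, when $N\gg L^2$, the sample sizes at which degrees $3$ and $5$ are learned are
\[
L^{1+o(1)}\qquad\text{and}\qquad L^{o(1)}\min\big\{L^2,\ (LN^2)^{1/5},\ (L^2N)^{2/7}\big\}.
\]
The exponents of the later steps accumulate at that of $\min\{N/L,(L^2N)^{1/3}\}$.

\subsubsection{Extent of the Kernel Regime}
\begin{corollary}\label{cor:kernel}
Consider the sphere model with $LP\ll N$, away from boundary exponents.
\begin{enumerate}
\item[(i)] If $P\ll L$, the network and $K_\psi$ have the same limiting posterior for every target. If $P\gg L$, their limits differ for every nonzero spherical harmonic of degree $3$.
\item[(ii)] If $N\gg P^3/\sqrt L$, the network and $K^{(L)}$ have the same limiting posterior for every target.
\item[(iii)] Let $k\in\{4,7,10,\dots\}$, let $0<\epsilon<1/k$, and take
\begin{equation}\label{eq:scaling}
P=\lfloor L^{k-\epsilon}\rfloor,\qquad N=\lfloor P^3L^{-1/2-\epsilon}\rfloor .
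\end{equation}
If $y$ is a spherical harmonic of degree $2k+1$, then the network posterior concentrates uniformly at $y$, while the posteriors of $K^{(L)}$ and $K_\psi$ concentrate uniformly at $0$.
\end{enumerate}
\end{corollary}

Since $k$ can be arbitrarily large in (iii), no condition of the form $N\ge L^CP^{3-c}$ with $c>0$ guarantees the kernel limit.

\subsubsection{Fewer Samples than Dimensions}
\begin{theorem}\label{thm:zero}
Take $k,\epsilon,P,N$ as in Corollary \ref{cor:kernel}(iii), and let $N_0=P+2$. With $\alpha_\mu=2\pi\mu/P$ and $\mathbf 1_\mu$ the $\mu$th basis vector of $\R^P$, set
\[
x_\mu=\frac1{\sqrt2}\big(\cos\alpha_\mu,\ \sin\alpha_\mu,\ \mathbf 1_\mu\big),\qquad y_\mu=\cos\big((2k+1)\alpha_\mu\big).
\]
Then, for both $K=K_\psi$ and $K=K^{(L)}$,
\[
\liminf_{L\to\infty}\frac1P\log\frac{Z_\infty}{Z^K_\infty}\ \ge\ \frac12-\psi\ >\ 0 .
\]
\end{theorem}

Here $P<N_0$, the labels are bounded, and the Gram matrix is at least $I/2$. In particular the trace of its inverse is $O(P)$. On these data the first-order correction to the log evidence in \cite{HZ24} is $O(LP^2/N)$, which tends to zero, whereas the true correction is at least of order $P$. That expansion discards $O(1/L)$ errors in prior moments of fixed order. Theorem \ref{thm:zero} shows that it is not valid uniformly in $P$.

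\subsection{Review of Literature}\label{sec:lit}
The effective depth $LP/N$ was identified for deep linear networks in \cite{HZ23} and carried over to \eqref{eq:phi} in \cite{HZ24}. Li, Nica and Roy \cite{LNR22} showed that, for a fixed dataset, the covariance of a shaped network converges to a diffusion. The closest later work is that of Hanin and Jiang \cite{HJ26}. They use this diffusion to analyze the posterior rigorously for general shaped activations. They let $N,L\to\infty$ before $P\to\infty$, assume $P<N_0$, and do not claim to prove that the limits commute. Our results do not conflict with their theorems. We treat the joint limit, in which the nonlinear features that we describe appear once $P\gg L$.

Rubin, Davidovich and Ringel \cite{RDR25} estimate the sample complexity of Bayesian networks of fixed depth from the prior probability of aligning with the target. They compare, heuristically, the costs of lazy layers, of layers with an enlarged covariance, and of specialized neurons. The operations called stretches and spikes in \S\ref{sec:lower} are versions of their last two patterns. The features that arise from changes in $|h_\ell(x)|^2$, the formula \eqref{eq:lambda}, and the proof that it is optimal are new to our knowledge. Large deviation principles at speed $N$, for fixed depth and data, are studied in \cite{Vog24,PTZ26}. Our speeds are much smaller than $N$. At such speeds one summand can dominate a sum, as in Nagaev's work on stretched exponential tails \cite{Nag69}.

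Polynomial staircases are well known for kernel regression in high dimension \cite{GMMM21}, and geometrically separated eigenvalues for flat kernels \cite{BU21}. Theorem \ref{thm:main}(c) is an elementary result of this kind. We pass from prior mass to posterior concentration by the classical route of \cite{Sch65}. Extracting monomials by differentiating in a parameter is familiar from universal approximation \cite{LLPS93}; here the parameter is depth.

\subsection{Limitations}\label{sec:lim}
\begin{itemize}
\item \textbf{Exponents only.} We do not describe the posterior at boundary exponents. Nor do we treat the region $\gamma\le2$, $\rho\ge\gamma-1$, where the effective depth is not polynomially small.
\item \textbf{The cubic activation.} Our exceptional neurons have preactivations much larger than $\sqrt L$. In that range $\sqrt L\tanh(t/\sqrt L)$ is far from its cubic Taylor polynomial, and we make no claim about it.
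\item \textbf{Input dimension.} The matching upper bound on prior probabilities needs a fixed input dimension. Theorem \ref{thm:zero} is therefore a one-sided statement about the evidence.
\end{itemize}

\section{Computing the Prior: Ruling Out High Degrees}\label{sec:upper}
This section shows that a budget $s$ cannot produce any degree beyond those allowed by \eqref{eq:lambda}.

\begin{proposition}\label{prop:upper}
Fix $N_0=d$ and $k\ge0$. Let $s$ be a budget with $G,J\ll1$ and $s\lambda_{k+1}\ll1$. With prior probability at least $1-Ce^{-s}$, there is $p\in\cP_k$ such that
\begin{equation}\label{eq:rigid}
\|f-p\|_\infty\le o(1)\,(1+\|p\|_\infty),
\end{equation}
where the $o(1)$ is deterministic.
\end{proposition}

The proof follows the hidden layers in a norm that builds in the weights $\omega_j$. We first collect tools that are also used in \S\ref{sec:lower}.

\subsection{Mean Recursion and Concentration}
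Write $v_\ell(x)=|h_\ell(x)|^2$. For $z\sim\mathcal N(0,v)$, the Hermite decomposition of $\phi$ gives
\begin{equation}\label{eq:hermite}
\phi(z)=\Big(1+\frac{\psi v}L\Big)z+\frac\psi{3L}(z^3-3vz),\qquad
F(v):=\E\phi(z)^2=v+\frac{2\psi}Lv^2+\frac{5\psi^2}{3L^2}v^3 .
\end{equation}
Define $\bar v_0=\bar r_0=1$, $\bar v_{\ell+1}=F(\bar v_\ell)$ and $\bar r_{\ell+1}=\bar r_\ell(1+\psi\bar v_\ell/L)$. These are Euler schemes for $\dot v=2\psi v^2$ and $\dot r=\psi vr$. Hence $\bar v_\ell$ and $\bar r_\ell^2$ both equal $(1-2\psi\ell/L)^{-1}+O(1/L)$. They are bounded above and below because $\psi<1/2$.

\begin{lemma}\label{lem:conc}
Let $q\in\{1,2,3\}$. Let $D_1,\dots,D_n$ be martingale differences in a separable Hilbert space with $\E_{j-1}\exp(c\|D_j\|^{1/q})\le C$. For $t\ge\log(2n)$, with probability at least $1-C't_0$, where $t_0=e^{-t}$, all partial sums have norm at most $C'(\sqrt{nt}+t^q)$. The constant $C'$ depends only on $c$ and $C$.
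\end{lemma}
\begin{proof}
We use Pinelis's inequality \cite[Theorem 3.1]{Pin94}. If Hilbert space valued martingale differences $d_j$ satisfy $\sum_j\E_{j-1}(e^{\lambda\|d_j\|}-1-\lambda\|d_j\|)\le m$ almost surely, then some partial sum has norm at least $u$ with probability at most $2e^{m-\lambda u}$.

Rescale so that $c=1$, and let $D_j'=D_j\mathbf 1\{\|D_j\|\le(4t)^q\}$. The truncation changes some term with probability at most $Cne^{-4t}$. Moreover $\|\E_{j-1}D_j'\|\le Ce^{-2t}$, so recentering changes the partial sums by $O(1)$. Let $d_j=D_j'-\E_{j-1}D_j'$. If $\lambda\le\frac12(4t)^{1-q}$, then $\lambda\|D_j'\|\le\frac12\|D_j\|^{1/q}$, and we may take $m=Cn\lambda^2$. Choose $\lambda=\min\{\sqrt{t/n},\frac12(4t)^{1-q}\}$ and $u=(C+1)t/\lambda$.
\end{proof}

A centered Gaussian element $Z$ of a Hilbert space satisfies $\E\exp(\|Z\|^2/(4\E\|Z\|^2))\le\sqrt2$. The lemma therefore applies to centered terms bounded by a polynomial of degree $2q$ in the norms of Gaussian elements with bounded second moments. We always apply it by revealing the $NL$ hidden neurons one at a time.

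\subsection{Weighted Function Spaces}
Assume $G,J\ll1$, so that $1/L\le B\ll1$. The weights in \eqref{eq:lambda} satisfy
\begin{equation}\label{eq:omega}
\omega_i\omega_j\le\omega_{i+j},\qquad B^j\le\omega_j\le B^{2j/3},\qquad \omega_{j+1}\le\omega_j .
\end{equation}
For the last inequality, take a maximizing product for $\omega_{j+1}$, and either delete a factor $B$ or replace a factor $J^2$ by $B^2$.

Put $\tilde\omega_j=\omega_j\log^jL$. For $m\ge0$, let $(\cH_m,\|\cdot\|_m)$ be the reproducing kernel Hilbert space on $S^{d-1}$ with kernel
\[
k_m(x,x')=\sum_{j\ge0}\frac{\tilde\omega_j}{(1+j)^2}(x\cdot x')^{m+2j}.
\]

\begin{lemma}\label{lem:alg}
The following hold with constants independent of $L$.
\begin{enumerate}
\item[(i)] $\|fg\|_{m+m'}\le C\|f\|_m\|g\|_{m'}$ and $\|f\|_{m+2}\le C\|f\|_m$.
\item[(ii)] $\|f\|_m\le(1+j)\,\tilde\omega_j^{-1/2}\|f\|_{m+2j}$.
\item[(iii)] $\|f\|_\infty\le C\|f\|_m$. For fixed $k$, each $f\in\cH_3$ is within uniform distance $L^{o(1)}\omega_k^{1/2}\|f\|_3$ of $\cP_k$.
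\end{enumerate}
\end{lemma}
\begin{proof}
We use three facts from \cite{Aro50}. Products satisfy $\|fg\|_{kk'}\le\|f\|_k\|g\|_{k'}$. If $c^2k'-k$ is positive semidefinite, then $\|f\|_{k'}\le c\|f\|_k$. An element of the space of $k+k'$ is a sum of elements of the two spaces, neither of larger norm.

By \eqref{eq:omega} and the bound $\sum_{i+j=n}(1+i)^{-2}(1+j)^{-2}\le C(1+n)^{-2}$, we have $k_mk_{m'}\preceq Ck_{m+m'}$. The constant function $1=|x|^2$ has $\|1\|_2\le\sqrt d$. This proves (i). Comparing coefficients gives $\tilde\omega_j(1+j)^{-2}k_{m+2j}\preceq k_m$, which proves (ii).

The first claim of (iii) follows from $k_m(x,x)\le C$. For the second, split $k_3$ into the terms with $j<k$ and those with $j\ge k$. The first part contributes an element of $\cP_k$. The second part has diagonal at most $\sum_{j\ge k}\tilde\omega_j$, which is at most $L^{o(1)}\omega_k$ by \eqref{eq:omega}.
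\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
Define functions $r_\ell$, matrices $M_\ell$ and vector-valued functions $u_\ell$ by $r_0=1$, $M_0=I_d$ and
\[
r_{\ell+1}=r_\ell\Big(1+\frac{\psi v_\ell}L\Big),\qquad M_{\ell+1}=\frac{W^{(\ell+1)}M_\ell}{\sqrt N},\qquad h_\ell(x)=r_\ell(x)\big(M_\ell x+u_\ell(x)\big).
\]
Let $U_\ell=\sum_i\|u_{\ell,i}\|_3^2$. Let $\ell_*$ be the first layer at which one of the bounds
\begin{equation}\label{eq:stop}
\|M_\ell\|_F^2\le2d,\qquad \|v_\ell-\bar v_\ell\|_0\le(\log L)^{-1/4},\qquad U_\ell\le A\log L
\end{equation}
fails. All martingales below are stopped at $\ell_*$.

\emph{Step 1: consequences of \eqref{eq:stop}.} By Lemma \ref{lem:alg}(i), $\cH_0$ is a Banach algebra under a uniformly equivalent norm. For $\ell\le\ell_*$, the function $r_\ell/\bar r_\ell$ is a product of at most $L$ factors, each within $C(\log L)^{-1/4}/L$ of $1$. Therefore
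\begin{equation}\label{eq:r}
\|(r_\ell/\bar r_\ell)^{\pm1}-1\|_0\le C(\log L)^{-1/4},
\end{equation}
and $u_\ell$ is well defined. For $\ell<\ell_*$, Lemma \ref{lem:alg}(i) and (ii), with $\tilde\omega_1\ge A\log L$, give $\sum_i\|h_{\ell,i}\|_1^2\le C$. Let $g_i$ be row $i$ of $W^{(\ell+1)}$. Given the earlier layers, the preactivations $z_i=g_i\cdot h_\ell$ are then iid Gaussian elements of $\cH_1$ with $\E\|z_i\|_1^2\le C$.

We apply Lemma \ref{lem:conc} a bounded number of times, with $n=NL$ and $t=s$. After division by $N$ its bound is $C(\sqrt G+s^q/N)$. The identities
\begin{equation}\label{eq:ident}
\frac sN=\frac GL,\qquad \frac{s^2}{LN}=\sqrt{\frac{JG}L},\qquad \frac{s^3}{L^2N}=J
\end{equation}
and the definition of $\omega_q$ give
\begin{equation}\label{eq:key}
L^{1-q}\big(\sqrt G+s^q/N\big)\le2\sqrt{\omega_q},\qquad q=1,2,3.
\end{equation}
The case $q=3$ is where the factor $J^2$ in \eqref{eq:lambda} is needed.

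\emph{Step 2: the linear part.} The process $\|M_\ell\|_F^2$ is a martingale started at $d$. By Lemma \ref{lem:conc} with $q=1$, it stays within $C\sqrt G$ of $d$.

\emph{Step 3: the squared norm.} There are constants $c_1,c_2,c_3$, depending only on $\psi$, such that
\[
v_{\ell+1}-F(v_\ell)=\sum_{q=1}^3\frac{c_qL^{1-q}}N\sum_{i=1}^N\big(z_i^{2q}-\E z_i^{2q}\big).
\]
Lemma \ref{lem:alg} gives $\|z_i^{2q}\|_0\le C\tilde\omega_q^{-1/2}\|z_i\|_1^{2q}$. By Lemma \ref{lem:conc} and \eqref{eq:key}, the partial sums over $\ell$ of the right side have $\cH_0$ norm at most $C(\log L)^{-1/2}$. The map $v\mapsto F(v)-v$ is $(C/L)$-Lipschitz on bounded subsets of $\cH_0$. The discrete Gr\"onwall inequality now gives $\|v_\ell-\bar v_\ell\|_0\le C(\log L)^{-1/2}$ for $\ell\le\ell_*$.

\emph{Step 4: the nonlinear part.} By \eqref{eq:hermite},
\[
u_{\ell+1,i}=\frac{z_i'+z_i''/L}{\sqrt N},\qquad z_i'=g_i\cdot u_\ell,\qquad z_i''=\frac\psi{3r_{\ell+1}}(z_i^3-3v_\ell z_i).
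\]
The element $z_i'$ is Gaussian in $\cH_3$ with $\E\|z_i'\|_3^2=U_\ell$. Also $\|z_i''\|_3\le C(1+\|z_i\|_1^3)$. Gaussian integration by parts gives $\E[g_iz_i''(x)]=0$ for every $x$, so $\E\langle z_i',z_i''\rangle_3=0$. Hence $U_{\ell+1}-U_\ell$ has conditional mean at most $C/L^2$.

Apply Lemma \ref{lem:conc} to the centered versions of $\|z_i'\|_3^2$, $\langle z_i',z_i''\rangle_3$ and $\|z_i''\|_3^2$, with $q=1,2,3$ respectively. For $\ell\le\ell_*$ this yields
\[
U_\ell\le C\bigg[\frac1L+A\log L\Big(\sqrt G+\frac sN\Big)+\frac{\sqrt{A\log L}}L\Big(\sqrt G+\frac{s^2}N\Big)+\frac1{L^2}\Big(\sqrt G+\frac{s^3}N\Big)\bigg]\le CA,
\]
where we used \eqref{eq:ident} and $G\ll1$.

\emph{Step 5: the output.} Outside an event of probability $Ce^{-s}$, Steps 2--4 improve all three bounds in \eqref{eq:stop}. On the remaining event, \eqref{eq:stop} thus holds through layer $L$. The Gaussian element $w\cdot u_L$ then satisfies $\|w\cdot u_L\|_3^2\le4sA\log L$, except with conditional probability $\sqrt2e^{-s}$. By Lemma \ref{lem:alg}(iii), its uniform distance from $\cP_k$ is at most $L^{o(1)}\sqrt{s\lambda_{k+1}}=o(1)$. Since $f=r_L\,(w^\top M_Lx+w\cdot u_L)$, the bound \eqref{eq:r} gives \eqref{eq:rigid}. \qed

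\section{Computing the Prior: Building High Degrees}\label{sec:lower}
We now show that every degree allowed by \eqref{eq:lambda} is produced with prior probability at least $e^{-Cs}$. The input dimension may grow.

\begin{proposition}\label{prop:lower}
Fix $k\ge0$ and $n\ge1$. Let $s$ be a budget with $G,J\ll1\ll s\lambda_k$, and suppose $LN_0^2\ll N$. Let $\theta_1,\dots,\theta_n$ be unit vectors in $\R^{N_0}$, and let $\cX$ be a set of at most $L^C$ unit vectors. With prior probability at least $e^{-Cs}$, there are vectors $e_1^*,\dots,e_n^*\in\R^N$ and a matrix $T\in\R^{N\times N_0}$ such that, uniformly over $x\in\cX$,
\begin{gather}
|e_j^*|^2\le s,\qquad e_j^*\cdot h_L(x)=(\theta_j\cdot x)^{2k+1}+o(1),\label{eq:feat}\\
\|T\|_{\rm op}\le1+o(1),\qquad |h_L(x)-\bar r_LTx|=o(1),\qquad |T^\top h_L(x)-r(x)x|_\infty=o(1/N_0).\label{eq:lin}
\end{gather}
Here $r(x)$ is a scalar equal to $\bar r_L+o(1)$. The constants and error terms are uniform over the choice of $\cX$.
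\end{proposition}

We construct a law $Q$ on the hidden weights with $\mathrm{KL}(Q\|\mathbb P_{\rm prior})\le Cs$, under which these conclusions hold with probability tending to one. This suffices, because every event $\mathcal E$ satisfies
\[
Q(\mathcal E)\log\frac1{\mathbb P_{\rm prior}(\mathcal E)}\le\mathrm{KL}(Q\|\mathbb P_{\rm prior})+\log2 .
\]
Write $\xi_j=\theta_j\cdot x$ and $\Delta=\sqrt{L/N}\log^{10}L$. The hypotheses give $\Delta\ll s^{-1/2}$ and $\Delta\ll1/N_0$. If $k\ge1$, then $sA\gg1$. Since $sJ=G(s/L)^3$, this forces $s\gg L$. If $k=0$, the law $Q$ will be the prior itself.

\subsection{A Tilted Prior}
To pass from layer $\ell$ to layer $\ell+1$, draw iid standard Gaussian vectors $g_1,\dots,g_N$. Let row $i$ of $W^{(\ell+1)}$ be $\Sigma_\ell^{1/2}g_i+m_{\ell,i}$, where $\Sigma_\ell\succeq I$ and $m_{\ell,i}$ depend only on earlier layers. In this section we set $r_0=1$ and
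\[
\tilde v_\ell=h_\ell^\top\Sigma_\ell h_\ell,\qquad r_{\ell+1}=r_\ell\Big(1+\frac{\psi\tilde v_\ell}L\Big),\qquad R_\ell=\frac{r_\ell^3}{r_{\ell+1}} .
\]
A \emph{probe} is a sequence of vectors $e_\ell$, started at some layer and then \emph{transported} by the rule
\[
e_{\ell+1}=N^{-1/2}\big(g_i\cdot\Sigma_\ell^{-1/2}e_\ell\big)_{i\le N}.
\]
Its \emph{feature} is $\varphi_\ell(x)=e_\ell\cdot h_\ell(x)/r_\ell(x)$. Let $T_\ell$ be the matrix whose columns are the probes started at the basis vectors of $\R^{N_0}$. Let $e^j_\ell=T_\ell\theta_j$, which is a probe with initial feature $\xi_j$.

We tilt the weights in two ways.
\begin{itemize}
\item \textbf{Stretches.} For fixed nonnegative step functions $\alpha_j$ on $[0,1]$, take
\[
\Sigma_\ell=I+\frac{\sqrt G}L\sum_{j=1}^n\alpha_j(\ell/L)\,e^j_\ell(e^j_\ell)^\top .
\]
\item \textbf{Spikes.} A spike along a probe $e$ sets $m_{\ell,i}=\sqrt s\,e_\ell$ in one row $i$. Distinct spikes in one layer use distinct rows. All other means are zero.
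\end{itemize}
We create new probes in three ways.
\begin{itemize}
\item \textbf{Bulk reads.} Choose three existing probes $e^{(1)},e^{(2)},e^{(3)}$ and an interval $\mathcal I$ of layers. Start a probe at $0$. At each $\ell\in\mathcal I$, transport it and add $(LN)^{-1/2}(H_i)_{i\le N}$, where $H_i$ is the Wick product of the three variables $g_i\cdot\Sigma_\ell^{-1/2}e^{(a)}_\ell$.
\item \textbf{Spike reads.} After a spike along $e$ in row $i$, start a probe at $\mathbf 1_i-\sqrt{s/N}\,e_{\ell+1}$.
\item \textbf{Linear combinations} of existing probes, with bounded deterministic coefficients.
\end{itemize}
A \emph{schedule} consists of the functions $\alpha_j$ and a bounded number of the other operations, at prescribed layers. Spikes are allowed only when $s\ge L$.

We stop tilting, and use the prior for the remaining layers, as soon as a probe has norm above a large constant $C_*$ or $|v_\ell(x)-\bar v_\ell|>1$ for some $x\in\cX$. This defines $Q$. By the chain rule and the formula for the relative entropy of Gaussians,
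\[
\mathrm{KL}(Q\|\mathbb P_{\rm prior})\le\E_Q\sum_{\ell,i}\big(\|\Sigma_\ell-I\|_F^2+|m_{\ell,i}|^2\big)\le C\Big(NL\frac G{L^2}+s\Big)=2Cs .
\]

\begin{lemma}\label{lem:rules}
For any schedule and sufficiently large $C_*$, the following hold with $Q$-probability tending to one, for all $x\in\cX$ and all layers.
\begin{enumerate}
\item[(i)] Tilting never stops, $v_\ell=\bar v_\ell+o(1)$, $r_\ell=\bar r_\ell+o(1)$, and $T_L^\top T_L\preceq(1+N_0\Delta)I$.
\item[(ii)] Transport through any number of layers changes a feature by $O(\Delta)$.
\item[(iii)] A bulk read has feature $2\psi L^{-3/2}\sum_{\ell\in\mathcal I}R_\ell\,\varphi^{(1)}_\ell\varphi^{(2)}_\ell\varphi^{(3)}_\ell+O(\Delta)$.
\item[(iv)] The read of a spike along a probe with feature $\varphi_\ell$ has feature $\frac\psi3\sqrt J\,R_\ell\varphi_\ell^3+O(s^{-1/2})$.
\item[(v)] Up to errors whose partial sums over $\ell$ are $O(s^{-1/2})$,
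\[
v_{\ell+1}=F(\tilde v_\ell)+\sum_{\text{spikes at }\ell}\frac1N\phi\big(\sqrt s\,r_\ell\varphi_\ell\big)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We work up to the stopping layer. There $r_\ell^{\pm1}$ is bounded. Let $z_i=g_i\cdot\Sigma_\ell^{1/2}h_\ell$, and let $h^\circ_{\ell+1}=N^{-1/2}(\phi(z_i))_i$ be the next layer computed without the means $m_{\ell,i}$. For transported probes $e$ and $e'$, the quantities
\[
|h^\circ_{\ell+1}|^2,\qquad e_{\ell+1}\cdot h^\circ_{\ell+1}/r_{\ell+1},\qquad e_{\ell+1}\cdot e'_{\ell+1}
\]
have conditional means $F(\tilde v_\ell)$, $\varphi_\ell$ and $e_\ell^\top\Sigma_\ell^{-1}e_\ell'$. The second uses \eqref{eq:hermite} and the fact that $g_i\cdot\Sigma_\ell^{-1/2}e_\ell$ has covariance $e_\ell\cdot h_\ell$ with $z_i$.

During a bulk read, the identity $\E[H_i\phi(z_i)]=(2\psi/L)\prod_a(e_\ell^{(a)}\cdot h_\ell)$ adds the summand in (iii) to the mean of the feature. The Wick product is orthogonal to linear functions of $g_i$. It therefore adds at most $6L^{-1}\prod_a|e^{(a)}_\ell|^2$ to the mean squared norm of the probe.

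Each of these quantities is an average of $N$ conditionally iid polynomials of degree at most six in Gaussians of bounded variance. Apply Lemma \ref{lem:conc} with $q=3$ and $t=\log^2L$, and take a union bound over the polynomially many inputs and pairs of probes. With probability tending to one, the deviations from the conditional means, summed over any interval of layers, are at most $\Delta$. With probability tending to one, the variables $z_i$ and $g_i\cdot\Sigma_\ell^{-1/2}e_\ell$ in spiked rows are also all at most $\log L$ in absolute value.

A spike replaces the coordinate $h^\circ_{\ell+1,i}=O(N^{-1/2}\log L)$ by
\begin{equation}\label{eq:spike}
h_{\ell+1,i}=\frac{\phi(\sqrt s\,r_\ell\varphi_\ell+z_i)}{\sqrt N}=\frac{\phi(\sqrt s\,r_\ell\varphi_\ell)}{\sqrt N}+O\big(s^{-1/2}\sqrt J\log L\big),
\end{equation}
because $\phi'=O(s/L)$ on the relevant range. The main term is $O(\sqrt J)$, and squaring proves (v). Coordinate $i$ of any earlier probe is $O(N^{-1/2}\log L)$, so the spike changes its feature by $O(\Delta)$. This proves (ii) and (iii).

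By \eqref{eq:spike}, the feature of a spike read is
\[
\frac\psi3\sqrt J\,R_\ell\varphi_\ell^3+\sqrt{\frac sN}\Big(\frac{r_\ell}{r_{\ell+1}}\varphi_\ell-\varphi_{\ell+1}\Big)+O(s^{-1/2}).
\]
The middle term is $O(\sqrt J/s+\Delta)$, which proves (iv).

It remains to prove (i). We have $\tilde v_\ell-v_\ell=O(\sqrt G/L)$, and each spike contributes $O(J)$ in (v). Gr\"onwall's inequality gives $v_\ell=\bar v_\ell+o(1)$, and hence $r_\ell=\bar r_\ell+o(1)$. Since $\Sigma_\ell^{-1}\preceq I$, transport increases a squared norm by at most $\Delta$. For the same reason $T_\ell^\top T_\ell-I$ is dominated by a matrix whose entries are at most $\Delta$ in absolute value. A spike read has norm $1+o(1)$. The norms of bulk reads and linear combinations are bounded in terms of those of their sources. Induction over the finitely many operations bounds all probe norms by a constant that does not depend on $C_*$, once $L$ is large. If $C_*$ exceeds that constant, tilting never stops.
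\end{proof}

For every schedule, $T=T_L$ satisfies \eqref{eq:lin}. The first bound follows from (i), and the third from (ii) applied to the columns of $T$. The second follows from
\[
|h_L-\bar r_LTx|^2=v_L-2\bar r_L\,x\cdot T^\top h_L+\bar r_L^2|Tx|^2\le\bar v_L-\bar r_L^2+o(1)=o(1).
\]
For $k=0$, the empty schedule and $e_j^*=T\theta_j/\bar r_L$ complete the proof of Proposition \ref{prop:lower}. From now on $k\ge1$, so $s\gg L$.

\subsection{Differences Across Depth}
The factor $R_\ell(x)$ in Lemma \ref{lem:rules}(iii) and (iv) records the history of $|h_\ell(x)|^2$. The next lemma combines reads at several depths to isolate one monomial in its expansion.

\begin{lemma}\label{lem:diff}
Fix integers $a,b\ge0$. There is a schedule on the first $L/2$ layers that produces, for each $j\le n$, a probe with feature
\[
c_L\sqrt{AG^aJ^{2b}}\ \xi_j^{\,3+2a+6b}+O(s^{-1/2}),
\]
where $c_L$ is deterministic and $|c_L|=L^{o(1)}$.
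\end{lemma}
\begin{proof}
Introduce variables $\delta=(\delta_j,\delta_j')_{j\le n}$. To an input $x$ we attach the point $\delta(x)$ with
\[
\delta_j=\sqrt G\,\xi_j^2,\qquad \delta_j'=J\,\xi_j^6 .
\]
Fix $m\ge a+b$ so large that $\max\{\sqrt G,J\}^{m+1}\le s^{-1/2}$. The \emph{jet} of an analytic function of $\delta$ means its Taylor polynomial of degree $m$ at $0$. All spikes in this proof occur at layers $\lfloor tL\rfloor$ with $t$ fixed, along probes $\tau e^j$ with $\tau\ge0$ bounded.

\emph{Step 1: a deterministic recursion.} For a scalar $z$,
\begin{equation}\label{eq:kick}
\frac1N\phi(\sqrt s\,z\xi_j)^2=\frac{\sqrt G}Lz^2\delta_j+\frac{2\psi}3\frac s{L^2}z^4\delta_j^2+\frac{\psi^2}9z^6\delta_j' .
\end{equation}
Recall that $s=L^\sigma$. If $\sigma<2$, the coefficient $s/L^2$ tends to zero. If $\sigma\ge2$, the middle term is $O(JL/s)=O(s^{-1/2})$ for bounded $z$, and we delete it. In either case, call the resulting right side $S_j(z,\delta)$. Define $\hat v_0=\hat r_0=1$ and
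\begin{gather*}
\hat u_\ell=\hat v_\ell+\frac{\hat r_\ell^2}L\sum_j\alpha_j(\ell/L)\delta_j,\qquad \hat r_{\ell+1}=\hat r_\ell\Big(1+\frac{\psi\hat u_\ell}L\Big),\\
\hat v_{\ell+1}=F(\hat u_\ell)+\sum_{\text{spikes }\tau e^j\text{ at }\ell}S_j(\tau\hat r_\ell,\delta).
\end{gather*}
On bounded sets, each step has Lipschitz constant $1+O(1/L)$, apart from boundedly many steps with Lipschitz constant $O(1)$. Lemma \ref{lem:rules}(ii) and (v) and Gr\"onwall's inequality therefore give
\begin{equation}\label{eq:Rhat}
R_\ell(x)=\hat R_\ell(\delta(x))+O(s^{-1/2}),\qquad \hat R_\ell:=\hat r_\ell^3/\hat r_{\ell+1}.
\end{equation}
Up to terms that vanish as $L\to\infty$, this recursion is the Euler scheme for
\begin{equation}\label{eq:ode}
\dot v=2\psi v^2+r^2\sum_j\alpha_j(t)\delta_j,\qquad \dot r=\psi vr,\qquad v(t+)=v(t-)+\frac{\psi^2}9(\tau r)^6\delta_j'\ \text{ at a spike.}
\end{equation}
At $\delta=0$ the solution is $v=r^2=\bar v(t):=(1-2\psi t)^{-1}$. For a fixed schedule, the solution is thus bounded and analytic on a complex neighborhood of $\delta=0$. On that neighborhood $\hat R_{\lfloor tL\rfloor}\to r(t)^2$, uniformly in $t$ and $\delta$. By Cauchy's estimates the jets converge too, and the Taylor remainders are uniformly $O(|\delta|^{m+1})$.

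\emph{Step 2: choosing the tilts.} Let $\Lambda_t(\delta)$ be the linear part of $v(t)/\bar v(t)^2$ at $\delta=0$. Linearizing \eqref{eq:ode} gives
\[
\dot\Lambda_t=\bar v(t)^{-1}\sum_j\alpha_j(t)\delta_j,
\]
and a spike adds $\frac{\psi^2}9\tau^6\bar v(t)\delta_j'$ to $\Lambda_t$. Within any time interval we can therefore add to $\Lambda_t$ any linear form with nonnegative coefficients.

Choose finitely many linear forms $\Lambda^1,\dots,\Lambda^M$ with positive coefficients such that, for each $i\le m$, their $i$th powers span the homogeneous polynomials of degree $i$. This is possible because a polynomial that vanishes on an open orthant is zero. Rescale the forms so that every coefficient increases from each form to the next. We can then choose stretches and spikes so that $\Lambda_t=\Lambda^p$ on an open interval $I_p\subset(0,1/2)$ that contains no tilts, for each $p\le M$.

\emph{Step 3: the jets of $r(t)^2$ span all jets.} For $t,t_0\in I_p$, solving \eqref{eq:ode} gives
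\[
r(t)^2=\frac{r(t_0)^2}{1-2\psi(t-t_0)v(t_0)} .
\]
Let $\mathcal V$ be the span of the jets of $r(t)^2$ over $t\in\bigcup_pI_p$. It is finite dimensional, so it contains their derivatives in $t$. Since $\psi\ne0$, it contains the jet of $r(t_0)^2v(t_0)^i$ for every $i$. It therefore contains the jet of
\[
r(t_0)^2\big(v(t_0)-\bar v(t_0)\big)^i=\bar v(t_0)^{2i+1}\Lambda^p(\delta)^i+O(|\delta|^{i+1}).
\]
By downward induction on $i$, the space $\mathcal V$ contains every polynomial of degree at most $m$. Choose times $t_1,\dots,t_D\in\bigcup_pI_p$ at which the jets of $r(t)^2$ form a basis.

\emph{Step 4: reading.} If $J\ge1/L$, then for each $i\le D$ and $j\le n$ add a spike along $e^j/\log L$ at layer $\lfloor t_iL\rfloor$, and read it. These spikes are included in the recursion of Step 1. They do not affect its limit \eqref{eq:ode}, because their $\tau$ tends to zero.

If $J<1/L$, make instead a bulk read of $(e^j,e^j,e^j)$ over the layers with $\ell/L\in[t_i,t_i+\eta]$. Here $\eta>0$ is fixed and so small that the averaged jets still form a basis.

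In both cases, Lemma \ref{lem:rules} and \eqref{eq:Rhat} show that the resulting probes have features
\[
c_L\sqrt A\ \Phi_i(\delta(x))\,\xi_j^3+O(s^{-1/2}),\qquad |c_L|=L^{o(1)} .
\]
The functions $\Phi_i$ are deterministic, analytic and uniformly bounded near $0$, and their jets converge to a basis. For large $L$ there are thus bounded coefficients $c_{ij}$, depending on $L$, with
\[
\sum_ic_{ij}\Phi_i(\delta)=\delta_j^a(\delta_j')^b+O(|\delta|^{m+1}).
\]
Transport the probes to a common layer and combine them with these coefficients. By the choice of $m$, the remainder contributes $O(s^{-1/2})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
Write $\lambda_k=AB^aJ^{2b}$ with $a+3b=k-1$. There are finitely many possibilities for $(a,b)$ and for the terms that attain the maxima in $A$ and $B$. By passing to subsequences, we may assume that they do not depend on $L$. We claim that for each $j$ some probe has feature
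\begin{equation}\label{eq:goal}
\nu\,\big(\xi_j^{2k+1}+o(1)\big),\qquad \nu\text{ deterministic},\quad |\nu|=L^{o(1)}\sqrt{\lambda_k}.
\end{equation}
Every amplitude below is at least $L^{-o(1)}\sqrt{\lambda_k}\gg s^{-1/2}$. Errors of size $O(s^{-1/2})$ are therefore absorbed into the $o(1)$.

If $B=G$, the claim is Lemma \ref{lem:diff}. If $B=A$, apply that lemma with exponents $(0,b)$. Then perform the following operation $a$ times in the second half of the network. Suppose a probe $e$ has feature $\varphi=\nu'(\xi_j^i+o(1))$ with $\nu'\to0$.
\begin{itemize}
\item If $A=1/L$, make a bulk read of $(e,e^j,e^j)$ over a fixed positive fraction of the layers.
\item If $A=J$, place spikes along $e^j+e$ and $e^j-e$ in the same layer, and subtract their reads. The resulting feature is $\frac\psi3\sqrt JR_\ell(6\xi_j^2\varphi+2\varphi^3)+O(s^{-1/2})$.
\end{itemize}
We have $R_\ell=\bar r_\ell^2+o(1)$. In either case the new feature is therefore $c\sqrt A\,\nu'(\xi_j^{i+2}+o(1))$, where $c$ is deterministic and $|c|$ is bounded above and below. This proves \eqref{eq:goal}.

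Finally, transport the probe in \eqref{eq:goal} to layer $L$ and divide it by $\nu\bar r_L$. The resulting vector $e_j^*$ has $|e_j^*|^2\le L^{o(1)}/\lambda_k\le s$ and satisfies \eqref{eq:feat}. \qed

\section{Analysis of Evidence and Posterior}
Let $H$ be the matrix with columns $h_L(x_\mu)$, let $V=H^\top H$, and let $Y=(y_\mu)_{\mu\le P}$.

\subsection{Analysis at Positive Temperature}
Integrating out the readout weights gives
\begin{equation}\label{eq:Z}
Z_\beta=\E\Big[\det(I+\beta_0V)^{-1/2}\exp\Big(-\tfrac12\min_w\big\{|w|^2+\beta_0|H^\top w-Y|^2\big\}\Big)\Big].
\end{equation}
Since $\cP_k$ is finite dimensional, the law of large numbers shows that, with probability tending to one over the data,
\begin{equation}\label{eq:lln}
\Big|\frac1P\sum_\mu(p(x_\mu)-y_\mu)^2-\|p-y\|^2\Big|\le o(1)\,(1+\|p\|^2)\qquad\text{for all }p\in\cP_k .
\end{equation}
We work on this event.

\subsubsection{Lower Bound on the Evidence}
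Suppose that some budget $s\ll P$ satisfies the hypotheses of Proposition \ref{prop:lower}. The functions $(\theta\cdot x)^{2k+1}$ span $\cP_k$, so $\Pi_ky$ is a fixed linear combination of finitely many of them. Apply the proposition with these directions, taking $\cX$ to be the set of training inputs.

On its event, \eqref{eq:feat} gives a vector $w$ with $|w|^2=o(P)$ and $w\cdot h_L=\Pi_ky+o(1)$ on $\cX$. By \eqref{eq:lin}, the squared Frobenius distance from $H$ to a matrix of rank at most $d$ is $o(P)$. The eigenvalues of $V$ other than the largest $d$ therefore sum to $o(P)$, and the largest $d$ are $O(P)$. Hence $\log\det(I+\beta_0V)=o(P)$. The event has prior probability $e^{-o(P)}$, so \eqref{eq:Z} gives
\begin{equation}\label{eq:Zlow}
\frac1P\log Z_\beta\ge-\frac{\beta_0}2\|y-\Pi_ky\|^2-o(1).
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:main}}
\emph{Part (a).} The exponents of $G$, $J$ and $\lambda_k$ depend continuously on $\sigma$. For small $\epsilon>0$, Proposition \ref{prop:lower} thus applies at $s=L^{\rho-\epsilon}$, and Proposition \ref{prop:upper} at $s=L^{\rho+\epsilon}$. The first gives \eqref{eq:Zlow}. The exceptional event in the second contributes at most $C\exp(-L^{\rho+\epsilon})$ to $Z_\beta$, which is negligible by \eqref{eq:Zlow}.

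Outside that event, choose $p$ as in \eqref{eq:rigid}. By \eqref{eq:lln}, Pythagoras and the equivalence of norms on $\cP_k$,
\[
2\mathcal L\ge\|y-\Pi_ky\|^2+\tfrac12\|p-\Pi_ky\|^2-o(1),\qquad \|f-\Pi_ky\|_\infty\le C\|p-\Pi_ky\|+o(1).
\]
The first inequality gives an upper bound on $Z_\beta$ that matches \eqref{eq:Zlow}. Together, the two show that $\{\|f-\Pi_ky\|_\infty>\eta\}$ has posterior mass at most $e^{-c\eta^2P+o(P)}$.

\emph{Part (b).} Let $s_*=\min\{N/L,(L^2N)^{1/3}\}$. The hypotheses give $P\ge s_*L^{-o(1)}$ and $s_*\gg L$. Fix $k\ge1$ and take a budget $s=s_*L^{-\epsilon+o(1)}$. At this budget, $G,J\ll1$ and $B\ge L^{-3\epsilon-o(1)}$. For small $\epsilon$ we get $s\lambda_k\ge(s/L)B^{k-1}\gg1$, so \eqref{eq:Zlow} holds. Odd polynomials are dense among odd functions in $L^2$, and $Z_\beta\le1$. Letting $k\to\infty$ gives $P^{-1}\log Z_\beta\to0$.

If $|f-y|>\eta$ on a set of measure greater than $\eta$, then the mean of $e^{-\beta\mathcal L}$ over the data is at most $\big(1-\eta(1-e^{-\beta_0\eta^2/2})\big)^P$. By Fubini's theorem and Markov's inequality, such $f$ contribute at most $e^{-cP}$ to $Z_\beta$, with probability tending to one. Their posterior mass therefore tends to zero.

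\emph{Part (c).} By \eqref{eq:hermite}, $K^{(\ell)}(x,x')=\bar r_\ell^2\chi_\ell(x\cdot x')$, where
\[
\chi_0(t)=t,\qquad \chi_{\ell+1}=\chi_\ell+\frac{c_\ell}{L^2}\chi_\ell^3,\qquad c_\ell=\frac{2\psi^2\bar r_\ell^6}{3\bar r_{\ell+1}^2}\in[c,C].
\]
These odd polynomials have nonnegative coefficients. By induction, the coefficient of $t^{2j+1}$ in $\chi_\ell$ is at least $\binom\ell j(c/L^2)^j$. Also by induction, $\chi_\ell(t)\le2t$ at $t=c'\sqrt L$, for a small constant $c'$. Hence $K^{(L)}(x,x')=\kappa(x\cdot x')$ with
\begin{equation}\label{eq:kappa}
\kappa(t)=\sum_j\kappa_jt^{2j+1},\qquad \kappa_j\le C(C/L)^j\ \text{ for all }j,\qquad \kappa_j\ge c_j'L^{-j}\ \text{ for fixed }j.
\end{equation}

The Gaussian process is the linear model with feature map $(\sqrt{\kappa_j}\,x^{\otimes(2j+1)})_j$. This map is within $o(1)$ of its linear component. It represents $\Pi_ky$ with weights of squared norm $O(L^k)=o(P)$. Thus \eqref{eq:Zlow} holds.

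With probability at least $1-2e^{-s}$, the $j$th block of Gaussian weights has norm at most $d^{j+1/2}+\sqrt{2(s+j)}$ for every $j$. The blocks with $j>k$ then contribute $O(\sqrt{s/L^{k+1}})$ to $\|f\|_\infty$. This gives \eqref{eq:rigid} for a budget with $P\ll s\ll L^{k+1}$, and the proof of (a) applies. For $K_\psi$ there is only the block $j=0$. \qed

\subsubsection{Proof of Corollary \ref{cor:kernel}}
All parameters are evaluated at $s=P$.

(i) We have $P\lambda_1=\max\{P/L,\,G(P/L)^3\}$. If $P\ll L$, then $J\ll1$ and Theorem \ref{thm:main}(a) applies with $k=0$. If $P\gg L$, then either (a) applies with $k\ge1$, or (b) applies. In both cases a harmonic of degree $3$ is learned, while the limit for $K_\psi$ is $0$.

(ii) Here $J\ll L^{-3/2}$. Thus $A=1/L$, $J^2\le B^3$, and $\lambda_{j+1}=L^{-1}\max\{1/L,G\}^j$. For $j\ge1$,
\[
PL^{-1}G^j\le\frac{P^2}N=\sqrt{GJL}\ll1 .
\]
So $P\lambda_k$ is polynomially large or small exactly when $PL^{-k}$ is. Parts (a) and (c) of Theorem \ref{thm:main} then select the same $k$.

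(iii) Write $k=3b+1$. Under \eqref{eq:scaling}, $J=L^{-3/2+\epsilon+o(1)}$ and $A=B=1/L$. Hence $\lambda_k=L^{-1}J^{2b}$ and $\lambda_{k+1}=\lambda_k/L$. It follows that
\[
P\lambda_k=L^{(2b-1)\epsilon+o(1)}\gg1\gg P\lambda_{k+1}.
\]
The network limit is $\Pi_ky=y$. Since $L^{k-1}\ll P\ll L^k$, the kernel limits are $\Pi_{k-1}y=0$ and $\Pi_0y=0$. \qed

\subsection{Analysis at Zero Temperature}
We prove Theorem \ref{thm:zero}. Put $\varsigma=1/(2(1-2\psi))$, so that $\bar r_L^2/2\to\varsigma$. For large $P$ we have $|Y|^2=P/2$.

\subsubsection{Evidence of the Kernels}
Both kernels have the form $\kappa(x\cdot x')$, with $\kappa_0\to2\varsigma$ and with the upper bounds in \eqref{eq:kappa}. The kernel matrix is
\[
\mathbf K=\big(\kappa(1)-\kappa(\tfrac12)\big)I+\sum_j\kappa_j\Big(\big(\tfrac12\cos(\alpha_\mu-\alpha_\nu)\big)^{2j+1}\Big)_{\mu,\nu}.
\]
The first coefficient tends to $\varsigma$, and each matrix in the sum is positive semidefinite. Hence $\det\mathbf K\ge(\varsigma-o(1))^P$.

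The terms with $j<k$ contain only frequencies below $2k+1$, so they annihilate $Y$. The remaining terms have total operator norm $O(PL^{-k})=o(1)$. Thus $Y^\top\mathbf KY=(\varsigma+o(1))|Y|^2$. By Cauchy--Schwarz, $Y^\top\mathbf K^{-1}Y\ge|Y|^2/(\varsigma+o(1))$. Since $Z_\infty^K$ is the density of $\mathcal N(0,\mathbf K)$ at $Y$,
\begin{equation}\label{eq:ZK}
\frac1P\log Z_\infty^K\le-\frac12\log(2\pi\varsigma)-\frac1{4\varsigma}+o(1).
\end{equation}

\subsubsection{Evidence of the Network}
Given the hidden weights, the training outputs have law $\mathcal N(0,V)$. Fatou's lemma gives
\[
Z_\infty\ge\E\Big[\mathbf 1\{V\succ0\}\det(2\pi V)^{-1/2}e^{-Y^\top V^{-1}Y/2}\Big].
\]
Under \eqref{eq:scaling} we have $LN_0^2\ll N$, $G,J\ll1$ and $P\lambda_k\gg1$. Proposition \ref{prop:lower} therefore applies at some budget $s\ll P$. The labels are the values of a fixed homogeneous polynomial of degree $2k+1$ in the first two coordinates. On an event of prior probability $e^{-o(P)}$, the bounds \eqref{eq:lin} thus hold, and there is a vector $w$ with
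\[
|w|^2=o(P),\qquad |H^\top w-Y|^2=o(P).
\]

We first bound the quadratic form. The input matrix $X$ has least singular value at least $1/\sqrt2$. By \eqref{eq:lin}, $T^\top H$ differs from $X\,\mathrm{diag}(r(x_\mu))$ by $o(1)$ in operator norm. Since $\|T\|_{\rm op}\le1+o(1)$, we get $V\succeq cI$. The matrix $HV^{-1}H^\top$ is a projection, so
\[
Y^\top V^{-1}Y\le2|w|^2+2c^{-1}|H^\top w-Y|^2=o(P).
\]

We next bound the determinant. Let $x_\mu'$ be the projection of $x_\mu$ onto the first two coordinates. Then $|x_\mu-x_\mu'|^2=1/2$, and \eqref{eq:lin} gives $|h_L(x_\mu)-\bar r_LTx_\mu'|^2\le\varsigma+o(1)$. The vectors $Tx_\mu'$ lie in a plane. The eigenvalues of $V$ other than the largest two therefore sum to at most $P(\varsigma+o(1))$, and the largest two are $O(P)$. By the inequality of arithmetic and geometric means, $\log\det V\le P\log\varsigma+o(P)$.

Combining these bounds,
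\[
\frac1P\log Z_\infty\ge-\frac12\log(2\pi\varsigma)-o(1).
\]
Subtracting \eqref{eq:ZK} leaves $1/(4\varsigma)=\frac12-\psi$, which proves Theorem \ref{thm:zero}. \qed

\end{document}
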